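# The Limits of Guaranteed Bounds: Recursive Random Walks Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed bounds on the posterior of a recursive probabilistic program require a sound estimate of the runs that were not unrolled. We show that no algorithm can always make this estimate tight, even for programs that appear unable to compute. A *pedestrian program* consists of mutually recursive first-order procedures with a Boolean result and one real argument, the position. Every call moves the position by a fresh uniform step, and the only test on the position is $x\le 0$. We prove that the output probabilities of score-free pedestrian programs are exactly the pairs of nonnegative left-computably-enumerable reals with sum at most 1. Once the scores 0 and 2 are allowed, almost surely terminating, integrable pedestrian programs have posteriors that can be approximated neither from above nor from below. The same results hold for unit steps. It follows that the termination probability of order-2 probabilistic recursion schemes cannot be approximated, which answers a question of Kobayashi, Dal Lago and Grellois. By contrast, if the position is confined to a bounded interval and the procedures have bounded mass, the denotation is a pair of computable reals.

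## 1 Introduction

A probabilistic program describes a posterior distribution, and an inference engine tries to compute it. Sampling-based engines can fail without warning. Beutner, Ong and Zaiser [4] therefore proposed to compute *guaranteed bounds*: intervals that provably contain the posterior probability of an event. Their running example is a lost pedestrian who takes uniformly distributed steps along a road until reaching home. We study what happens when the pedestrian may ask for help.

**Example 1.1 (Pedestrian with scouts).** A pedestrian walks away from home and, at every stop, sends a scout one step back. A scout who has reached home reports a coin flip. Any other scout sends out further scouts and combines their reports. The pedestrian stops on a positive report.

```
scout x = if x ≤ 0 then 0 ⊕ 1
          else nand(scout(x − sample), scout(x − sample))
walk x  = if scout(x − sample) then 1 else walk(x + sample)
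```

We call programs of this kind, with finitely many types of scout, *pedestrian programs*. They have no data structures and no higher-order functions. Their only number is perturbed by noise at every call, and only its sign can be inspected. They look like an easy target for static analysis.

### 1.1 Guaranteed Bounds and Summaries

Unrolling a program gives lower bounds on its unnormalised denotation. Upper bounds are harder, and they are needed for *both* bounds on the normalised posterior. The completeness theorem of [4] obtains them from countably many interval traces, and finitely many need not suffice when weights are unbounded. The tool of [4] covers the remaining runs with an interval type system. Its authors suggest strengthening this with probabilistic summaries of fixpoints, and use a random walk to illustrate the need [4, §7.5].

For a Turing-complete language, no method of summarising can be complete, because the program can simply run a Turing machine. The real question concerns restricted programs, such as random walks or programs over finite data. For such models reachability is often decidable [5, 21], so the direct argument is unavailable. For higher-order programs over finite data, Kobayashi, Dal Lago and Grellois [16] proved almost sure termination undecidable. They left open whether the termination probability can be approximated to any given precision.

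### 1.2 Contributions

We determine exactly what pedestrian programs denote. The first three results hold both for uniform steps and for steps of length one.

- **Universality (Theorem 4.3).** The denotations of score-free pedestrian programs are exactly the pairs of nonnegative left-c.e. reals with sum at most 1. These are also the denotations of probabilistic Turing machines with Boolean output.
- **Posteriors (Theorem 5.2).** The posterior probabilities of integrable pedestrian programs are exactly the reals in $[0,1]$ that are differences of left-c.e. reals. Each arises from a program with scores in $\{0,2\}$ whose running time has an exponential tail under the prior.
- **Incompleteness (Theorem 5.3).** For every sound analyser and every rational $\eta\in(0,1/2)$, there is such a program with posterior probability $1/2$ on which every reported interval contains $[\eta,1-\eta]$.
- **Finite data (Corollary 5.4).** Every left-c.e. real in $[0,1]$ is the termination probability of an order-2 probabilistic recursion scheme. This probability cannot be approximated within any error below $1/2$, and almost sure termination is $\Pi^0_2$-complete.
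- **Bounded roads (Theorem 6.1).** With uniform steps, a bounded position and bounded procedure masses, the mass of long runs decays polynomially. The denotation is then computable, without any termination assumption.

In our construction, no individual run simulates a machine. The simulation takes place in the *probabilities* of the scouts' reports. As functions of the position, they follow a differential equation of our choice, with an error that vanishes far from home.

### 1.3 Scope and Limitations

Our hard programs are large and deliberately constructed, so they do not diminish the practical value of incomplete analyses. They use several recursive calls per procedure. We do not settle the case of uniform steps with only one call per procedure, which is the recursion pattern of the original pedestrian. The results on almost surely terminating programs need a score above 1 (see Section 6). Theorem 6.1 shows that each denotation is computable, but we do not compute its tail constants from the program text.

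## 2 Background

### 2.1 Computability

A real is **left-c.e.** if it is the limit of a computable nondecreasing sequence of rationals, and **right-c.e.** if its negative is left-c.e. It is computable just if it is both. A difference of two left-c.e. reals is called **d.c.e.** We use three facts from [2]:

- The d.c.e. reals form a field.
- They are exactly the limits of computable rational sequences $(\rho_s)$ with $\sum_s|\rho_{s+1}-\rho_s|<\infty$.
- Some d.c.e. reals are neither left-c.e. nor right-c.e.

We write $\varphi_e$ for the $e$-th partial computable function. By Kleene's recursion theorem, given a partial computable $\psi$, one can effectively find $e$ with $\varphi_e(s)=\psi(e,s)$ for all $s$.

### 2.2 Pedestrian Programs

Fix a step law $S$, which is either uniform on $[0,1]$ or constantly 1. Put $\mu=\mathbb E S$. A **pedestrian program** is a finite set of definitions $f(x)=E_f$, where

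$$
\begin{aligned}
E ::= {}& 0 \mid 1 \mid E\oplus E \mid \mathsf{score}(c);E \\
&\mid \mathsf{if}\ x\le 0\ \mathsf{then}\ E\ \mathsf{else}\ E \\
&\mid \mathsf{if}\ f(x\pm \mathit{step})\ \mathsf{then}\ E\ \mathsf{else}\ E .
\end{aligned}
$$

Here $\oplus$ is a fair choice, $c\ge0$ is rational, and each evaluation of $\mathit{step}$ draws an independent copy of $S$. A call selects the first branch if it returns 1, and it does not change the caller's $x$. A designated procedure is started at $x=0$. For dyadic $c\in[0,1]$, the expression $\mathsf{flip}(c)$ is a finite tree of fair choices that returns 1 with probability $c$.

Encoding procedure names and Booleans by numerals makes these programs terms of the language SPCF used in [4].

### 2.3 Semantics

The weight of a run is the product of its scores. For $v\in\{0,1\}$ let

$$[\![P]\!](v)=\mathbb E\big[\text{weight}\cdot[\text{the run terminates with result } v]\big].$$

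More generally, the *mass* of a set of terminating runs is the integral of the weight over that set. Put $Z_P=[\![P]\!](0)+[\![P]\!](1)$. If $0<Z_P<\infty$, then $P$ is **integrable**, and its **posterior probability** is $[\![P]\!](1)/Z_P$. A program is **almost surely terminating (AST)** if it terminates with probability 1 when weights are ignored.

**Lemma 2.1.** The mass of the runs that return $v$ after at most $n$ calls is a rational computable from $P$, $v$ and $n$. Hence $[\![P]\!](v)$ is left-c.e. if finite. The outcome probabilities of a score-free AST program are computable, uniformly in the program. All this remains true with finitely many outcomes and with guards that compare $x$ with other integers.

*Proof.* There are finitely many paths with at most $n$ calls. Each contributes a rational multiple of the volume of a rational polytope, or just a rational in the case of unit steps. In the score-free AST case, the resulting lower bounds have a sum that converges to 1, so they also give convergent upper bounds. ∎

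## 3 Computing with Biases

In this section we build procedures whose probabilities of returning 1 solve a prescribed differential equation, up to a small perturbation.

### 3.1 Coins

A **coin** is a procedure of the form

$$f(x)=\mathsf{if}\ x\le0\ \mathsf{then}\ \mathsf{flip}(c)\ \mathsf{else}\ T,$$

where $T$ uses only fair choices and calls $g(x-\mathit{step})$ to coins. We call $c$ its *home value*.

**Lemma 3.1.** Coins terminate almost surely from every position.

*Proof.* Suppose each body makes at most $b$ calls. Embed the call tree in the full $b$-ary tree, with independent steps on its edges. Starting from $x>0$, the expected number of nodes at depth $j$ with positive position is at most $b^jx^j/j!$ for uniform steps. For unit steps it is zero when $j\ge x$. In both cases the sum over $j$ is finite, and nodes at nonpositive positions make no calls. ∎

We write $f(x)$ also for the **bias** of the coin, that is, its probability of returning 1. Define

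$$\bar f(x)=\mathbb E f(x-S),\qquad \hat f(x)=\frac1\mu\,\mathbb E\int_0^S f(x-s)\,ds .$$

Thus $\bar f(x)$ is the bias of a call to $f$ made from $x$. The function $\hat f(x)$ equals $\int_0^1 2(1-s)f(x-s)\,ds$ for uniform steps, and $\int_0^1f(x-s)\,ds$ for unit steps. It is Lipschitz, and almost everywhere

$$\hat f'=(f-\bar f)/\mu. \tag{1}$$

### 3.2 Circuits and Their Coins

A **circuit** is an expression built from variables ranging over $[0,1]$, dyadic constants in $[0,1]$, and the gates

$$1-p,\qquad pq,\qquad (p+q)/2,\qquad \min(1,2p).$$

We call the last one a *doubling gate*. Circuits can express $p\boxplus q=\min(1,p+q)$ and $p\boxminus q=\max(0,p-q)$. If $b<b'$ are dyadic and $b'-b$ is a power of $1/2$, they can also express $\mathrm{ramp}_{b,b'}(p)$. This function is 0 for $p\le b$, is 1 for $p\ge b'$, and is affine in between.

Fix circuits $F=(F_1,\dots,F_d)$ and $G_0,G_1$ in the variables $Y_1,\dots,Y_d,K$, and a dyadic vector $y^0\in[0,1]^d$. Let $\ell$ be the total number of doubling gates, and put

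$$m=12\ell+9.$$

Let $\kappa$ be a sufficiently small power of $1/2$. **Throughout, $C$ and the constants hidden in $O(\cdot)$ and $\asymp$ are independent of $\kappa$ and of the position. They, and the required smallness of $\kappa$, are computable from the circuits.**

We define three kinds of coin. All their calls are made at $x-\mathit{step}$, so we omit the argument.

*The precision coin $k$* has home value $\kappa$. Away from home it calls $k$ a total of $m+2$ times. It returns 1 just if the first call returns 1 and the other $m+1$ calls do not all return 1.

*The gate coins* correspond to the nodes of the circuits. The variables $Y_i$ and $K$ are represented by the coins $y_i$ and $k$. Every other node has its own coin, with home value 0. A constant is a flip. The first three gates are implemented by negation, conjunction and fair choice of calls to the children. A doubling gate $D$ with child $A$ uses an auxiliary coin $R$, also with home value 0:

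```
D = if A then 1 else R
R = if (six calls to k all return 1) then 0
    else if A then 1
    else if R then R else 0
```

The coin $R$ runs the random walk that underlies the doubling of a bias in [20]. Its first line cuts the walk off.

*The state coin $y_i$* has home value $y_i^0$. Away from home it calls $k$ a total of $m$ times. If all these calls return 1, it returns the result of calling the root coin of $F_i$. Otherwise it returns the result of calling $y_i$.

For a circuit $H$, let $\bar H(x)$ be the bias of a call from $x$ to its root coin. Writing $a=\bar k$, we have, for $x>0$,

$$k=a-a^{m+2},\qquad y_i=\bar y_i+a^m(\bar F_i-\bar y_i). \tag{2}$$

From now on, set

$$K=\hat k,\qquad Y_i=\hat y_i,\qquad N(x)=K(x)^{-6\ell-3}.$$

For $x\le 0$ we have $K(x)=\kappa$ and $Y(x)=y^0$.

### 3.3 The Biases Vary Slowly

**Lemma 3.2.** For $x>0$:

1. $k\le K\le a$ and $a-k\le CK^{m+2}$;
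2. $K'=-a^{m+2}/\mu$ almost everywhere, and $0<K(x)\le x^{-1/(m+1)}$;
3. $K(x')^{m+1}\le\frac32K(x)^{m+1}$ whenever $x-N(x)\le x'\le x$.

*Proof.* The function $\phi(p)=p-p^{m+2}$ is increasing on $[0,\kappa]$. Let $k_0\equiv\kappa$. Let $k_{j+1}$ equal $\kappa$ on $x\le0$ and $\phi(\bar k_j)$ on $x>0$. By induction, each $k_j$ is nonincreasing, with values in $[0,\kappa]$. It is the bias obtained when calls at depth $j$ are replaced by $\mathsf{flip}(\kappa)$. By Lemma 3.1, $k_j\to k$ pointwise, so $k$ is nonincreasing.

It follows that $k\le K$. For unit steps, $K(x)\le k(x-1)=a(x)$. For uniform steps,

$$a(x)-K(x)=\int_0^1(2s-1)\,k(x-s)\,ds\ge0,$$

because $k(x-s)$ is nondecreasing in $s$. By (2), $a-k=a^{m+2}\le a/2$. So $a\le2K$, which proves the first claim.

The formula for $K'$ follows from (1) and (2). It gives $K'\ge-CK$, so $K$ stays positive. It also gives

$$1\le\big(K^{-(m+1)}\big)'\le C\qquad\text{on }x>0.$$

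The lower bound proves the second claim. The upper bound gives

$$K(x')^{-(m+1)}\ge K(x)^{-(m+1)}\big(1-CN(x)K(x)^{m+1}\big).$$

Since $NK^{m+1}\le\kappa$, the third claim follows. ∎

**Lemma 3.3.** We have $|Y_i'|\le CK^m$ almost everywhere, and $|y_i-Y_i|+|\bar y_i-Y_i|\le CK^m$. Consequently, for $x>0$ and $x-N(x)\le x'\le x$,

$$|y_i(x')-Y_i(x)|+|k(x')-K(x)|\le CN(x)K(x)^m .$$

*Proof.* Drop the index $i$, and put $h=y-\bar y$ and $\Delta=y-Y$. Both vanish on $x\le 0$. By (2), $|h|\le a^m\le CK^m$, so (1) gives the bound on $Y'$.

For unit steps, $y$ is constant on each interval $(n-1,n]$. Hence $Y(x)$ lies between $y(x)$ and $y(x-1)$, and $|\Delta|\le|h|$.

For uniform steps, use $\int_0^1(2s-1)\,ds=0$ to write

$$\Delta(x)=h(x)+\int_0^1(2s-1)\big(\Delta(x-s)+Y(x-s)-Y(x)\big)\,ds .$$

Since $\int_0^1|2s-1|\,ds=\frac12$, we obtain

$$|\Delta(x)|\le CK(x)^m+\tfrac12\sup_{[x-1,x]}|\Delta| .$$

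For any $X$, the number $Q=\sup_{x\le X}|\Delta(x)|/K(x)^m$ is finite. By Lemma 3.2(3), it satisfies $Q\le C+\frac34Q$. Hence $|\Delta|\le4CK^m$.

The last assertion follows by integrating the bounds on $Y'$ and $K'$ from $x'$ to $x$, again using Lemma 3.2. ∎

### 3.4 The Gates Are Accurate

**Lemma 3.4.** There is $x_1\le C\kappa^{-6\ell-3}$ such that, for all $x>x_1$ and all $H\in\{F_1,\dots,F_d,G_0,G_1\}$,

$$|\bar H(x)-H(Y(x),K(x))|\le CK(x)^3 .$$

*Proof.* If $0<x\le N(x)$, then Lemma 3.2(3) with $x'=0$ gives $K(x)\ge\frac23\kappa$, and so $x\le C\kappa^{-6\ell-3}$. Take this bound as $x_1$. Fix $x>x_1$ and abbreviate $K=K(x)$ and $N=N(x)$. Then $x>N$.

Consider the *frozen* evaluation of $H$. It runs the gate coins as if they were never at home. It answers calls to $y_i$ and $k$ by independent flips with biases $Y_i(x)$ and $K$.

*Cost of the frozen evaluation.* Each invocation of $R$ takes its first branch with probability $\varepsilon=K^6$. When that happens, all pending invocations of $R$ under the current invocation of $D$ return 0 without further calls. So one invocation of $D$ causes at most $K^{-6}$ invocations of its $R$ in expectation. By induction over the circuit, the frozen evaluation makes at most $CK^{-6\ell}$ calls in expectation. By Markov's inequality, it makes more than $N$ calls with probability at most $CK^3$.

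*Bias of the frozen evaluation.* Let the child of a doubling gate have frozen bias $p$, and put $q=1-p$. The bias $r$ of $R$ is the least nonnegative solution of

$$r=(1-\varepsilon)(p+qr^2).$$

Both $1$ and, if $q>0$, $p/q$ are fixed points of $r\mapsto p+qr^2$. Hence $s=qr$ satisfies $s\le\min(p,q)$. Moreover $s=(1-\varepsilon)(pq+s^2)$, so

$$(\min(p,q)-s)^2\le(p-s)(q-s)=\varepsilon(pq+s^2)\le K^6 .$$

The bias of $D$ is $p+s$, which is therefore within $K^3$ of $p+\min(p,q)=\min(1,2p)$. The other gates are exact, and all gates are Lipschitz. So the frozen bias of $H$ is within $CK^3$ of $H(Y(x),K)$.

*Comparison with the true evaluation.* Treat calls to $y_i$ and $k$ as atomic, and couple the two evaluations call by call. The first $N$ calls are at positions in $[x-N,x]$, so none of them is at home. By Lemma 3.3, each atomic call causes a disagreement with probability at most $CNK^m$. The two results therefore differ with probability at most $CK^3+CN^2K^m$. Finally, $N^2K^m=K^3$ by the choice of $m$. ∎

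### 3.5 The Simulation Theorem

Define the **time** at position $x\ge0$ by $t(x)=\log(\kappa/K(x))$. By Lemma 3.2,

$$\frac{dt}{dx}=\frac{a^{m+2}}{\mu K}\asymp K^{m+1},\qquad t(x_1+1)\le C\kappa^3, \tag{3}$$

and $t$ is an increasing, locally bi-Lipschitz bijection of $[0,\infty)$. Until the end of Section 4.1, we regard $Y$ and $K=\kappa e^{-t}$ as functions of time. Vector norms are maximum norms.

**Theorem 3.5 (Simulation).** We have $Y(0)=y^0$ and, almost everywhere,

$$\frac{dY}{dt}=\frac{F(Y,K)-Y}{K}+\mathcal E(t),\qquad\text{where }\int_t^\infty|\mathcal E|\le CK(t)^2\text{ for all }t\ge0 .$$

*Proof.* By (1), (2) and (3),

$$\frac{dY}{dt}=\frac{K}{a^2}\,(\bar F-\bar y).$$

Lemma 3.2 gives $K/a^2=K^{-1}+O(K^m)$. At positions beyond $x_1$, Lemmas 3.3 and 3.4 give $\bar F-\bar y=F(Y,K)-Y+O(K^3)$. So $\mathcal E=O(K^2)$ there, and this has the required integral.

Up to position $x_1$, we have $K\asymp\kappa$ and $\mathcal E=O(1/\kappa)$. By (3), this initial segment contributes only $O(\kappa^2)$. ∎

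## 4 Universality

We now run a counter machine inside the differential equation, and let a pedestrian read off its output.

### 4.1 Counter Machines

A **machine** has finitely many states and finitely many counters, which are initially zero. Each step depends on the state and on which counters are zero. It selects a new state and changes each counter by at most one, keeping it nonnegative. The machine runs forever.

Some states are marked 0 or 1. If configuration number $j\ge0$ has a state marked $v$ and first counter $c$, we say that the machine **signals $v$ at step $j$ with strength $2^{-c}$**.

**Lemma 4.1.** From a machine one can compute circuits $F,G_0,G_1$ and a vector $y^0$ with the following property for all sufficiently small $\kappa$. Let $g_v(t)=G_v(Y(t),K(t))$. Then the integral

$$\int_{2\pi j}^{2\pi(j+1)}g_v(t)\,dt$$

lies in $[\sigma/2,2\sigma]$ if the machine signals $v$ at step $j$ with strength $\sigma$. Otherwise it is zero.

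*Proof.* We use a clock and two alternating registers, following Branicky [6].

*Codes.* A register has one coordinate $s_q$ for each state and one coordinate $r_i$ for each counter. It is a *$\beta$-code* of the configuration $(q_0,c_1,c_2,\dots)$ if

$$|s_q-[q=q_0]|\le\beta\quad\text{and}\quad|2^{c_i+1}r_i-1|\le\beta\qquad\text{for all }q,i .$$

On a $\frac18$-code, we have exactly

$$\mathrm{ramp}_{1/4,\,3/4}(s_q)=[q=q_0],\qquad \mathrm{ramp}_{5/16,\,7/16}(r_i)=[c_i=0].$$

Boolean operations on these bits are circuits. So there is a circuit $\mathrm{Next}$ that computes the next state exactly, and replaces $r_i$ by $r_i/2$, $r_i$ or $\min(1,2r_i)$ as required. For $\beta\le\frac18$, it maps $\beta$-codes of a configuration to $\beta$-codes of its successor. It is 2-Lipschitz on the $\frac18$-codes of any one configuration.

*Clock.* Take two coordinates $u_1,u_2$ with initial values $\frac34,\frac12$ and circuits

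$$F_{u_1}=(u_1\boxplus K/2)\boxminus Ku_2,\qquad F_{u_2}=(u_2\boxplus Ku_1)\boxminus K/2 .$$

While $u_1,u_2\in[\frac18,\frac78]$, no truncation occurs. By Theorem 3.5, the number $\zeta=(u_1-\frac12)+\mathrm i(u_2-\frac12)$ then satisfies $\dot\zeta=\mathrm i\zeta$, up to a perturbation of total integral $O(\kappa^2)$. Hence

$$|\zeta(t)-e^{\mathrm it}/4|\le C\kappa^2 .$$

In particular, the clock never leaves that square. Define

$$\chi_1=\mathrm{ramp}_{9/16,\,5/8}(u_2),\qquad\chi_2=\mathrm{ramp}_{9/16,\,5/8}(1-u_2).$$

With times taken modulo $2\pi$, we have $\chi_1=1$ on $[\pi/4,3\pi/4]$ and $\chi_1=0$ on $[\pi,2\pi]$. The same holds for $\chi_2$, shifted by $\pi$.

*Registers.* Take two registers $A$ and $B$, both initialised to the exact code of the initial configuration. Their circuits are

$$F_B=\chi_1\mathrm{Next}(A)\boxplus(1-\chi_1)B,\qquad F_A=\chi_2B\boxplus(1-\chi_2)A .$$

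These are convex combinations, so no truncation occurs. Up to the perturbation $\mathcal E$,

$$\dot B=\frac{\chi_1}K(\mathrm{Next}(A)-B),\qquad\dot A=\frac{\chi_2}K(B-A).$$

We use the following consequence of variation of constants. Suppose $\dot z=\lambda(b-z)+\mathcal E$ on an interval, where $\lambda\ge0$, where $|b-b^*|\le\delta$ for a constant $b^*$, and where $z,b^*\in[0,1]$. Then, at the end of the interval,

$$|z-b^*|\le e^{-\int\lambda}+\delta+\int|\mathcal E| . \tag{4}$$

Let $A_j=A(2\pi j)$. Let $\varepsilon_j=C\kappa^2e^{-4\pi j}$, with $C\ge1$, be the bound of Theorem 3.5 at time $2\pi j$. We claim that $A_j$ is a $\beta_j$-code of configuration $j$, where

$$\beta_j=\sum_{i<j}7\cdot2^{i+2}\varepsilon_i .$$

For small $\kappa$, both $\beta_j$ and $2^{j+1}\varepsilon_j$ are at most $\frac1{16}$ for all $j$. The claim holds for $j=0$. Assume it for $j$, and note that the counters are then at most $j$.

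In the first half of cycle $j$ we have $\chi_2=0$. So $A$ stays within $\varepsilon_j$ of $A_j$ and remains a $\frac18$-code. Hence $\mathrm{Next}(A)$ stays within $2\varepsilon_j$ of $\mathrm{Next}(A_j)$. Over this half cycle,

$$e^{-\int\chi_1/K}\le e^{-1/K(2\pi j)}\le K(2\pi j)^2\le\varepsilon_j .$$

By (4), $B$ ends within $4\varepsilon_j$ of $\mathrm{Next}(A_j)$.

In the second half we have $\chi_1=0$, so $B$ stays within $5\varepsilon_j$ of $\mathrm{Next}(A_j)$. By (4) again, $|A_{j+1}-\mathrm{Next}(A_j)|\le7\varepsilon_j$. The counters are now at most $j+1$, so the claim follows for $j+1$.

*Output.* Using the coordinates of $A$, let $G_v$ be the product of $\chi_1$, of $r_1$, and of the $\boxplus$-sum of $\mathrm{ramp}_{1/4,\,3/4}(s_q)$ over the states $q$ marked $v$.

This vanishes in the second half of every cycle. In the first half, it vanishes unless $v$ is signalled. If $v$ is signalled with strength $\sigma$, its integral lies between $\frac\pi2\cdot\frac7{16}\sigma$ and $\pi\cdot\frac9{16}\sigma$. ∎

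### 4.2 The Pedestrian

We complete the program with its main procedure. As before, coins are called at $x-\mathit{step}$.

```
walk x = if x ≤ 0 then walk(x + step)
         else if (m+1 calls to k all return 1) then
                (if G₀ then 0 else walk(x + step))
              ⊕ (if G₁ then 1 else walk(x + step))
         else walk(x + step)
```

For $n\in\mathbb N$, let $t_n$ and $K_n$ be the values of $t$ and $K$ at position $n$. Let $M_v(n)$ be the probability that the pedestrian stops with result $v$ at a position in $[0,n)$. Then $M_v(n)$ increases to $[\![P]\!](v)$.

The program that is cut off when the pedestrian first reaches $[n,\infty)$ is AST. So, by Lemma 2.1, $M_v(n)$ is computable, uniformly in the program and in $n$.

**Lemma 4.2.** There are a constant $C_*$, computable from the machine, and numbers $\delta_n\ge0$ with $\sum_{i\ge n}\delta_i\le C_*K_n^3$, such that

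$$\frac{1-M_0(n)-M_1(n)}{C_*}\,J_n-\delta_n\;\le\;M_v(n+1)-M_v(n)\;\le\;C_*J_n+\delta_n ,$$

where $J_n=\int_{t_n}^{t_{n+1}}g_v\,dt$.

*Proof.* A visit to $x>0$ ends the walk with result $v$ with probability

$$p_v(x)=\tfrac12a(x)^{m+1}\bar G_v(x).$$

On $[n,n+1]$, Lemma 3.2 and (3) give $K\asymp K_n$ and $a^{m+1}\asymp t_{n+1}-t_n$.

Suppose $n>x_1$. By Lemmas 3.3 and 3.4, $\bar G_v(x)=g_v(t)+O(K_n^3)$ for all $x\in[n,n+1]$ and $t\in[t_n,t_{n+1}]$. Therefore

$$J_n/C-\delta_n'\le p_v(x)\le CJ_n+\delta_n',\qquad\delta_n'=CK_n^3\,(t_{n+1}-t_n).$$

For $n\le x_1$, the same inequalities hold trivially with $\delta_n'=C(t_{n+1}-t_n)$. Using $K=\kappa e^{-t}$ and (3), we get $\sum_{i\ge n}\delta_i'\le CK_n^3$.

Steps have length at most 1, and their sum diverges almost surely. So the pedestrian enters $[n,n+1)$ with probability $1-M_0(n)-M_1(n)$. Having entered, the pedestrian makes at least one visit there, and at most $\sum_j1/j!<3$ visits in expectation. The lemma follows with $\delta_n=3\delta_n'$. ∎

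### 4.3 The Universality Theorem

The errors $\delta_n$ account for stops that the machine did not request. To obtain exact probabilities, we let the machine analyse its own program and compensate for them.

**Theorem 4.3 (Universality).** Fix either step law. A pair $(\alpha_0,\alpha_1)$ is the denotation of a score-free pedestrian program if and only if $\alpha_0$ and $\alpha_1$ are nonnegative left-c.e. reals with $\alpha_0+\alpha_1\le1$.

Moreover, the program can be computed from a rational $0<\gamma\le\min(\alpha_0,\alpha_1)$ and an index for nondecreasing rational approximations $\alpha_{v,s}\to\alpha_v$. The construction does not evaluate these approximations.

*Proof.* Necessity is Lemma 2.1. For sufficiency, assume first that $\gamma$ is given.

*Construction.* For an index $e$, let $\mathcal M_e$ be a machine, effectively obtained from $e$, that works in stages $s=1,2,\dots$. In stage $s$ it computes $\varphi_e(s)$. If the result is 1, it signals $v=s\bmod2$ once, with strength $2^{-\lceil\log_2s\rceil}$. This strength lies in $[\frac1{2s},\frac1s]$. The machine gives no other signals.

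Let $P_e$ be the program obtained from $\mathcal M_e$ in Sections 4.1 and 4.2, with $\kappa$ so small that also $C_*\kappa^3\le\gamma$. For $v=s\bmod 2$, define $\psi(e,s)$ as follows.

1. Run $\mathcal M_e$ until it has completed its first $s-1$ stages, say at step $j$.
2. Find $n_s\ge s$ with $t_{n_s}\ge2\pi(j+1)$ and $C_*K_{n_s}^3\le1/s$. This is effective by Lemma 3.2(2).
3. For the program $P_e$, compute a rational $U$ with $M_v(n_s)\le U\le M_v(n_s)+1/s$.
4. Return 1 if $U+(2C_*+1)/s\le\alpha_{v,s}$, and 0 otherwise.

By the recursion theorem, choose $e$ with $\varphi_e=\psi(e,\cdot)$. By induction on $s$, every stage terminates. Put $P=P_e$.

*The mass is not too large.* We show that $[\![P]\!](v)\le\alpha_v$, in three cases.

- If $v$ is never signalled, then Lemmas 4.1 and 4.2 give $[\![P]\!](v)\le C_*\kappa^3\le\gamma\le\alpha_v$.
- If $v$ is signalled in infinitely many stages $s$, then $M_v(n_s)\le\alpha_v$ for each of them, and $n_s\to\infty$.
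- Otherwise, let $s$ be the last stage that signals $v$. The cycles of all earlier signals end by time $t_{n_s}$, so $\int_{t_{n_s}}^\infty g_v\le2/s$. Lemma 4.2 and the test in step 4 give
$$[\![P]\!](v)\le M_v(n_s)+2C_*/s+1/s\le\alpha_v .$$

*The mass is not too small.* Suppose $\theta=\alpha_v-[\![P]\!](v)>0$. Then the test in step 4 succeeds for all large $s$ of parity $v$. By Lemma 4.1, $\int_0^\infty g_v=\infty$.

By the previous paragraph and $\alpha_0+\alpha_1\le1$, we have $1-M_0(n)-M_1(n)\ge\theta$ for all $n$. Summing the lower bound of Lemma 4.2 over $n$ now gives $[\![P]\!](v)=\infty$, a contradiction.

*Zero components.* To realise $(\alpha,0)$ with $\alpha>0$, realise $(\alpha/2,\alpha/2)$ and let the pedestrian return 0 in both cases. The pair $(0,\alpha)$ is symmetric. A pedestrian who never stops realises $(0,0)$. ∎

## 5 Consequences for Guaranteed Bounds

### 5.1 Posteriors of Terminating Programs

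Bayesian models are normally required to be AST and integrable. Call a pedestrian program **well-behaved** if

- its scores lie in $\{0,2\}$;
- its number of calls has an exponential tail when weights are ignored; and
- $0<Z_P\le1$.

Such a program is AST. Its primitives are linear, and each guard contains each sample at most once. So it satisfies the hypotheses of the completeness theorem of [4].

**Lemma 5.1.** Every score-free pedestrian program $P$ with $Z_P>0$ can be effectively turned into a well-behaved program with the same denotation.

*Proof.* Let each body make at most $b$ calls, and choose $j$ with $2^j\ge2b$. Apply the following rewriting $j$ times to each body:

$$E\ \longmapsto\ (\mathsf{score}(2);E)\oplus(\mathsf{score}(0);0).$$

An invocation now executes its old body with probability $2^{-j}$ and weight $2^j$. Otherwise it has weight zero. So the terminating runs of positive weight correspond to the terminating runs of $P$, with the same mass.

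The new call tree is contained in a Galton–Watson tree with at most $b$ children per node and mean offspring at most $\frac12$. The size of such a tree has an exponential tail. ∎

**Theorem 5.2 (Characterisation of posteriors).** Fix either step law. For $\rho\in[0,1]$, the following are equivalent:

1. $\rho$ is d.c.e.;
2. $\rho$ is the posterior probability of a well-behaved pedestrian program;
3. $\rho$ is the posterior probability of an integrable pedestrian program.

In particular, there is a well-behaved program for which no computable sequence of rational lower bounds, and no computable sequence of rational upper bounds, converges to the posterior probability.

*Proof.* Clearly (2) implies (3). Lemma 2.1 and the field property show that (3) implies (1).

Assume (1). The cases $\rho\in\{0,1\}$ are trivial. Otherwise choose a rational $\eta>0$ with $\eta<\rho<1-\eta$. Take a computable rational sequence $\rho_s\to\rho$ of finite total variation, and clip it to $[\eta,1-\eta]$. Put

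$$Z_s=c\prod_{i<s}\Big(1+\frac{|\rho_{i+1}-\rho_i|}{\eta}\Big),$$

where the rational $c>0$ is so small that $Z=\lim Z_s\le1$. Then

$$\rho_{s+1}Z_{s+1}\ge(\rho_{s+1}+|\rho_{s+1}-\rho_s|)\,Z_s\ge\rho_sZ_s .$$

Likewise, $(1-\rho_s)Z_s$ is nondecreasing. So $(1-\rho)Z$ and $\rho Z$ are left-c.e., and Theorem 4.3 and Lemma 5.1 give (2).

For the final assertion, take a d.c.e. real in $[0,1]$ that is neither left-c.e. nor right-c.e. ∎

There is no conflict with the completeness theorem of [4]. Suitable countable sets of interval traces exist, but the infinite sums that they define need not be approximable from above.

### 5.2 Every Sound Analyser Fails

An **analyser** is an algorithm that reads a program and enumerates rational intervals. It is **sound** if, on every well-behaved program, all these intervals contain the posterior probability. Every sound type system or program logic with checkable finite derivations gives such an analyser, by enumerating its derivations.

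**Theorem 5.3 (Incompleteness).** Fix either step law. Given a sound analyser and a rational $\eta\in(0,\frac12)$, one can construct a well-behaved pedestrian program with posterior probability $\frac12$ on which every interval reported by the analyser contains $[\eta,1-\eta]$.

*Proof.* Put $\gamma=\eta/4$. For an index $e$, let $Q_e$ be the program constructed by Theorem 4.3 and Lemma 5.1 from $\gamma$ and the approximations $(\alpha_{0,s},\alpha_{1,s})=\varphi_e(s)$.

Define $\psi(e,s)$ by running the analyser on $Q_e$ for $s$ steps. If all intervals reported so far contain $[\eta,1-\eta]$, return $(\gamma,\gamma)$. Otherwise let $[l,u]$ be the first one that does not. Return $(\frac12,\gamma)$ if $l>\eta$, and $(\gamma,\frac12)$ otherwise.

The function $\psi$ is total and nondecreasing in $s$. Choose $e$ with $\varphi_e=\psi(e,\cdot)$. Then $Q_e$ is well-behaved, and its denotation is $\lim_s\psi(e,s)$.

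If this limit were $(\frac12,\gamma)$, the posterior probability would be below $\eta<l$. If it were $(\gamma,\frac12)$, the posterior probability would be above $1-\eta>u$. Both cases contradict soundness. So the limit is $(\gamma,\gamma)$, which proves the theorem. ∎

### 5.3 Higher-Order Programs over Finite Data

A probabilistic higher-order recursion scheme (PHORS) [16] is a simply typed, call-by-name program. It has one base type $o$, a terminating constant $\mathsf e:o$, and rational probabilistic choice. It has no numbers and no scores.

**Corollary 5.4.** For order-2 PHORS:

1. the termination probabilities are exactly the left-c.e. reals in $[0,1]$;
2. for every $\epsilon<\frac12$, no algorithm computes the termination probability within error $\epsilon$;
3. almost sure termination is $\Pi^0_2$-complete.

The same holds for score-free pedestrian programs, with either step law.

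*Proof.* We first treat pedestrian programs. Claim 1 follows from Theorem 4.3.

For claim 2, choose a rational $0<\gamma<\frac12-\epsilon$. Given a Turing machine, let $\alpha_{0,s}=\alpha_{1,s}$ be $\frac12$ if it halts within $s$ steps, and $\gamma$ otherwise. The termination probability is then 1 or $2\gamma$. An $\epsilon$-approximation would decide halting.

For claim 3, membership in $\Pi_2^0$ follows from Lemma 2.1. For hardness, take a c.e. set $W$, put $\gamma=\frac14$, and let

$$\alpha_0=\alpha_1=\tfrac12-2^{-|W|-2}.$$

The resulting program is AST just if $W$ is infinite, which is a $\Pi^0_2$-complete property.

For PHORS, unrolling again shows that termination probabilities are left-c.e. and that almost sure termination is in $\Pi_2^0$. It remains to translate the unit-step programs of Theorem 4.3.

Represent a coin by a term of type $o\to o\to o$ that selects its first argument on result 1 and its second on result 0. Fair choice is the nonterminal $\mathit{Flip}\ y\ z=y\oplus z$. For the coins $f_1,\dots,f_r$ of the program, introduce these nonterminals:

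- $H_i\ y\ z$ flips the home value of $f_i$.
- $T_i\ c_1\cdots c_r\ y\ z$ is the finite decision tree that $f_i$ executes away from home, with $c_j$ in place of each call to $f_j$.

Put $c_i^{0}=H_i$ and $c_i^{n+1}=T_i\ c_1^n\cdots c_r^n$. By induction, $c_i^n$ selects one of its arguments almost surely, and selects the first with probability $f_i(n)$.

Let $\mathit{Walk}\ c_1\cdots c_r$ be the decision tree of the pedestrian away from home. Replace its results 0 and 1 by $\mathsf e$, and its recursive call by

$$\mathit{Walk}\ (T_1\ c_1\cdots c_r)\cdots(T_r\ c_1\cdots c_r).$$

Then $\mathit{Walk}\ c^n_1\cdots c^n_r$ behaves like the pedestrian at position $n+1$. The start term $\mathit{Walk}\ H_1\cdots H_r$ thus terminates with probability $\alpha_0+\alpha_1$. All nonterminals have order at most 2, and only $\mathit{Walk}$ is recursive. ∎

Order 2 is optimal. Order-1 PHORS are equivalent to recursive Markov chains [16], whose termination probabilities are algebraic and can be approximated [12].

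## 6 Bounded Roads

Several restrictions restore computability for known reasons. Without the guard $x\le0$, the position is irrelevant, and the denotation comes from the least solution of a finite polynomial system. Such a system also arises for unit steps if all calls are tail calls, by the translation for one-counter processes in [11]. For AST programs with scores at most 1, the unexplored prior probability bounds the unexplored mass; compare [24].

We now show that the unbounded road is also essential. With unit steps, a bounded road has finitely many positions. With uniform steps, the equations remain infinite-dimensional and may be critical, so an argument is needed.

Fix a positive integer $L$. Let $P^L$ be the program $P$ in which every call to a position outside $[-L,L]$ returns immediately with weight zero. Write $f_v(x)$ for the mass with which the procedure $f$ of $P^L$, started at $x$, returns $v$.

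**Theorem 6.1 (Polynomial tails).** Let $P$ have uniform steps, and suppose that all the functions $f_v$ are bounded on $[-L,L]$. Then there are $B,\beta>0$ such that, for all $n\ge1$, the terminating runs of $P^L$ with more than $n$ calls have mass at most $Bn^{-\beta}$. Consequently, $[\![P^L]\!](0)$ and $[\![P^L]\!](1)$ are computable reals.

The hypothesis holds for all score-free programs and for their transforms under Lemma 5.1. It therefore holds for all the uniform-step programs constructed above.

*Proof.* Give each call an additional weight $z\in[0,1]$. For each procedure, result and direction, consider the mass of such a call as a function of the caller's position. Collect these functions in a tuple $u(z)$.

Each component is an average of a bounded function over a sliding unit interval, and so is continuous. Thus $u(z)$ lies in a Banach space $X=C([-L,L])^r$. Unfolding one call gives

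$$u(z)=z\,\Psi(u(z)).$$

The map $\Psi$ first applies polynomials pointwise, one tuple on $x\le0$ and another on $x>0$, and then averages over a step. So $\Psi$ is a continuous polynomial map on $X$. Its derivative $\Psi'(u)$ maps bounded sets to bounded, uniformly Lipschitz sets, and is therefore compact.

Grouping runs by their number of calls gives $u(z)=\sum_nz^nu_n$, with $u_n\ge0$ continuous. By Dini's theorem, the series converges uniformly at $z=1$. Hence $u$ is continuous on $[0,1]$ and holomorphic on the open unit disc.

The operator $I-z\Psi'(u(z))$ is invertible at $z=0$. By the analytic Fredholm theorem [15, Theorem VII.1.9], it is invertible outside a discrete subset of the disc. So, for a dense set of $z\in(0,1)$, the point $u(z)$ is an isolated solution of $w=z\Psi(w)$.

The operator $I-\Psi'(u(1))$ is Fredholm, so analytic Lyapunov–Schmidt reduction applies [8]. Near $(1,u(1))$, the solutions of $w=z\Psi(w)$ are exactly the pairs $(z,U(z,\xi))$ with $(z,\xi)\in\mathcal Z$. Here:

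- $\xi$ is a finite-dimensional projection of $w-u(1)$;
- $U$ is analytic, with $U(1,0)=u(1)$; and
- $\mathcal Z$ is the zero set of an analytic map in finitely many variables.

After restriction to a small box, $\mathcal Z$ is definable in the structure $\mathbb R_{\mathrm{an}}$, which is o-minimal and polynomially bounded [10].

The points of $\mathcal Z$ that are isolated in their fibre over $z$ form a definable set with finite fibres. Over some interval $(1-\delta,1)$, this set is a finite disjoint union of graphs of continuous definable functions. The continuous curve $\xi(z)$ that corresponds to $u(z)$ lies in this union for a dense set of $z$. By continuity and connectedness, it coincides with one of the graphs.

So $\xi(z)$ is definable and tends to 0 as $z\to1$. Polynomial boundedness gives $|\xi(z)|=O((1-z)^\beta)$ for some $\beta\in(0,1]$. Therefore

$$\|u(1)-u(z)\|=O\big((1-z)^\beta\big).$$

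The total mass $Z(z)$ is a polynomial in the values of $u(z)$ at position 0, so $Z(1)-Z(z)$ obeys the same bound. At $z=1-1/n$, every run with more than $n$ calls loses at least half of its weight. These runs thus have mass at most

$$2\big(Z(1)-Z(1-1/n)\big)=O(n^{-\beta}).$$

Finally, choose $B$ and $\beta$ rational. Adding $Bn^{-\beta}$ to the lower bounds of Lemma 2.1 gives computable upper bounds that converge. ∎

## 7 Related Work

**Guaranteed bounds.** Our starting point is [4]. Wang et al. [22] bound posteriors of programs that score inside loops, using polynomial templates. Zaiser, Murawski and Ong [24] treat discrete loops with residual masses and geometric invariants. Theorem 5.3 applies to every sound extension of these methods that accepts pedestrian programs. Wu et al. [23] discretise suitable continuous higher-order programs, so that discrete tools can analyse them. Corollary 5.4 shows that a reduction to finite data does not by itself make recursive inference approximable.

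**Hardness in Turing-complete languages.** Almost sure termination is $\Pi_2^0$-complete for imperative probabilistic programs [14] and for SPCF under suitable assumptions on its primitives [3]. Ackerman, Freer and Roy [1] show that conditioning can be noncomputable. In these results, the program or sampler executes a Turing machine during a run. Our reduction carries out the computation in the biases instead.

**Recursion over finite data.** The closest result is that of Kobayashi, Dal Lago and Grellois [16]. They reduce Hilbert's tenth problem to an exact comparison of termination probabilities, which leaves approximation open. We obtain a gap and a characterisation of all attainable values, and these already hold for first-order programs with one noisy argument. Restricted classes of schemes with decidable termination problems are studied in [18, 9]. Encoding arithmetic circuits in termination probabilities goes back to Etessami and Yannakakis [12].

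**Bernoulli factories.** Nacu and Peres [20] showed the central role of doubling a bias, and its connection with random walks. Mossel and Peres [19] studied bias transformations by finite and pushdown automata. Our gates use these ideas. The additional difficulty here is that the input coin changes with every call. The precision coin handles this by making the biases vary ever more slowly, while the gates become ever more accurate.

**Analogue computation.** Piecewise affine encodings of machines [17], clocked pairs of registers [6], and simulations that tolerate perturbations [13] are established techniques, and Section 4.1 is a variant of them. Noise on a compact state space often removes noncomputability [7]. Theorem 6.1 is a result of that kind. Theorem 4.3 shows that, with recursion, one unbounded coordinate is enough to defeat it.

## 8 Conclusion

Recursive random walks on a line have the same Boolean output distributions as probabilistic Turing machines. Consequently, no sound type system or method of summarising fixpoints gives convergent posterior bounds for all of them, even under almost sure termination and integrability. A complete method must restrict the programs further, for example in their branching, their weights or the range of their positions. We leave two questions open: whether the constants of Theorem 6.1 can be computed from the program, and whether a complete method exists for uniform steps with one recursive call per procedure.
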